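# The Minimum Width for Universal Learning by Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how narrow a fully connected ReLU network can be if stochastic gradient descent (SGD) is to remain a universal learning method. For inputs of finite precision the answer is two, in every dimension. Given a polynomial-time learning algorithm, a batch size and a rational step size in $(0,1)$, we construct a data-independent initialization of a network of width two and polynomial depth from which SGD returns the hypothesis of that algorithm. All weights and biases are trained, and polynomially many bits per parameter suffice. For real inputs in $[0,1]^d$, the smallest width at which SGD can be universally consistent is $\max\{d,2\}$. This is also the minimum width for $L^p$ approximation, so learning needs no more width than representation does.

## 1 Introduction

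We study two questions about plain feed-forward ReLU networks.

1. How narrow can a network be if SGD is to learn everything that is learnable in polynomial time?
2. Does learning by SGD require more width than approximation?

We work in the model of Abbe and Sandon [2], where the initialization may be designed for the learning problem but may not depend on the data or their distribution. The answer to the first question is that two neurons per layer are necessary and sufficient. The answer to the second is no.

The role of width in approximation is well understood. After the work of Lu et al. [13], the minimum width for uniform approximation of scalar functions on $[0,1]^d$ was found to be $d+1$ [9]. For $L^p$ approximation it is $d+1$ on $\mathbb R^d$ [16] and $\max\{d,2\}$ on $[0,1]^d$ [11]. Vardi, Yehudai and Shamir [17] showed that any ReLU network can be approximated at width $O(d)$ with polynomial overhead, and asked how the narrow and wide representations compare when they have to be learned by SGD. Recent work builds statistical estimators of fixed width directly from the sample [10] and proves that iterated networks of width four are Turing complete [4]. In all these results the weights are written down rather than trained.

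Much less is known about training. E et al. [5] proved global convergence of gradient descent at width $d+1$ for a network with skip-connections from the input to every layer. Lee et al. [12] treated plain networks of width $d+2$, with a special initialization, in the limit of infinite depth. In both cases the trained network behaves like a kernel method. At the other extreme, Abbe and Sandon [2] proved that SGD can emulate every polynomial-time learner, and Abbe et al. [1] extended this to mini-batches and full batches. Their networks have no bound on the width other than their polynomial size. They also use a connection graph tailored to the learner and a specially chosen activation function.

### 1.1 The motivation

The emulations in [1, 2] store information about the examples in many separate weights, and process it with a circuit that receives no gradient. Neither device is available at width two.

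The input, the stored examples and all intermediate results must travel through the same two neurons. The gradient that stores a new example must come back through those neurons too. Hence the weights that carry out the computation receive nonzero gradients, and so do weights that were initialized at zero. Moreover, when many bits share one neuron, a very small change of a weight can corrupt them. One might therefore expect training to need some spare width. We show that it does not.

### 1.2 Our contribution

- SGD on a fully connected ReLU network of width two emulates every efficient learner (Theorem 3.1 and Corollary 3.2). The batch size and a constant step size can be prescribed. In particular, one step of full-batch gradient descent is enough.
- If the step size may be chosen small, the network follows the learner after every step (Theorem 3.3). It can thus reproduce the whole training trajectory of a wide network.
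- For real inputs, the minimum width for universal consistency of SGD is exactly $\max\{d,2\}$ (Corollary 3.4). This is below the widths in [5, 12] for $d\ge2$, and the emulation is not limited to kernel methods.

The main ingredient is that the value and the derivative of a width-two network can be programmed independently at exponentially many points (Proposition 4.3). With it, the update of a single bias records an entire batch. The second ingredient is a scaling under which only four parameters move in the limit, even at a constant step size. Their motion can be solved exactly.

Several ideas come from earlier work. Storing examples in the weights and running the learner in the forward pass is due to [2], and recovering examples from batch gradients to [1]. Accumulating one ReLU feature per layer is standard [8]. Simulating circuits by piecewise linear maps of the integers, using cyclic shifts, appears in [6]. Rescaling neurons is known to change effective learning rates [15]. Comparing the gradient descent path with a reference path on which the slow parameters are frozen is a technique used in [5].

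Our initialization is highly structured, and we make no claim about i.i.d. initializations. We also need polynomially many bits of precision, which is more than [1, 2] need. Proposition 3.5 shows that long fixed-point parameters are unavoidable at constant width.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max\{z,0\}$. The norm $\|\cdot\|$ is the maximum norm. For an integer $p\ge1$, let $\mathbb G_p=2^{-p}\mathbb Z\cap[0,1]$.

### 2.1 Problem setup

**Networks.** A network of width $W$ and depth $L$ is
$$
h^{(0)}=x,\qquad h^{(l)}=\sigma\big(A^{(l)}h^{(l-1)}+b^{(l)}\big)\in\mathbb R^W\quad(l\in[L]),\qquad f(x;\theta)=A^{(L+1)}h^{(L)}+b^{(L+1)}\in\mathbb R .
$$
The vector $\theta$ contains all entries of all the matrices and biases. When a construction uses fewer than $W$ neurons in a layer, we add *idle* neurons, which have bias $-1$ and zero incoming and outgoing weights. They are trained like the others.

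**Gradient descent.** At time $t=0,\dots,T-1$ a batch $(x_{t,i},y_{t,i})_{i\in[b]}$ is presented, and
$$
\theta_{t+1}=\theta_t-\eta\nabla\hat{\mathcal R}_t(\theta_t),\qquad \hat{\mathcal R}_t(\theta)=\frac1{2b}\sum_{i=1}^b\big(f(x_{t,i};\theta)-y_{t,i}\big)^2 . \tag{2.1}
$$
The batches are arbitrary, so (2.1) covers online, mini-batch and full-batch training. In our constructions $\hat{\mathcal R}_t$ is always differentiable at $\theta_t$.

### 2.2 Assumption on the data

Labels lie in $\mathbb G_p$. We consider two kinds of inputs. In each, an *admissible* input $x$ has an integer *code* $c(x)\in[C]$.

**(A) Finite precision.** The admissible inputs are the points of $\mathbb G_p^d$, and
$$
c(x)=1+\sum_{j=1}^d(2^p+1)^{j-1}2^px_j,\qquad C=(2^p+1)^d .
$$
The code determines $x$.

**(B) Real inputs.** Fix an integer $J\ge1$ and a shift $\zeta\in[0,1)$. A point $x\in[0,1]^d$ is admissible if every $x_j':=Jx_j+\zeta$ is at distance at least $2^{-p}$ from $\mathbb Z$, and
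$$
c(x)=1+\sum_{j=1}^d(J+1)^{j-1}\lfloor x_j'\rfloor,\qquad C=(J+1)^d .
$$
The code determines the cube of side $1/J$ that contains $x$. If $\zeta$ is uniform, any given $x$ is admissible with probability at least $1-2d\,2^{-p}$.

The *summary* $\mathcal S_t$ of batch $t$ lists each code $c$ occurring in it, its multiplicity $k_c$, and the sum $Y_c$ of the corresponding labels. If $b=1$ or the labels are binary, the summary determines the multiset of pairs $(c(x_{t,i}),y_{t,i})$. In case (A), the gradient of the square loss of any model depends on the batch only through its summary.

A *learner* is a Boolean circuit $\mathcal A$ of size $S$ that maps $(\mathcal S_0,\dots,\mathcal S_{T-1})$ and a code $c$ to a prediction in $\mathbb G_p$. Random bits of the learner are drawn once, as part of the initialization.

Write $\eta=\eta_1/\eta_2$ with positive integers $\eta_1,\eta_2$. Let $N=d+p+b+T+S+\log_2\eta_2$, with $J$ added in case (B). "Polynomial" means bounded by a fixed polynomial in $N$. A number is *moderate* if its absolute value is at most $2^{\mathrm{poly}(N)}$. All such bounds are uniform in the data.

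## 3 The main results

Let $W=2$ in case (A) and $W=\max\{d,2\}$ in case (B).

**Theorem 3.1 (Emulation).** *Let $\mathcal A$ be a learner and let $\eta\in(0,1)$ be rational. There is a network of width $W$ and polynomial depth, and an initialization $\theta_0$ with moderate entries, such that for every sequence of $T$ batches of admissible examples and every admissible $x$,*
$$
\big|f(x;\theta_T)-\mathcal A(\mathcal S_0,\dots,\mathcal S_{T-1};c(x))\big|\le2^{-p}.
$$
*All iterates have moderate entries. There is $\varrho\ge2^{-\mathrm{poly}(N)}$ such that these conclusions persist if $\theta_0$ and each update are perturbed by at most $\varrho$ in norm.*

By the last sentence, the parameters can be stored as fixed-point numbers of polynomial length, and training takes polynomial time.

**Corollary 3.2 (Universal learning).** *Consider a randomized algorithm that receives $n$ examples from $\{0,1\}^d\times\{0,1\}$ and a query point, and returns a label in time $S$. Let $b$ divide $n$ and let $\eta\in(0,1)$ be rational. There is a random initialization of a network of width two and polynomial depth with the following property. For every data distribution, after $n/b$ steps on fresh i.i.d. batches, the classifier $\mathbf 1[f>1/2]$ has the same law as the hypothesis of the algorithm.*

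For example, SGD at width two learns parities under every input distribution in polynomial time.

In Theorem 3.1 the network makes useful predictions only at time $T$. A small step size removes this restriction. In the next statement the term $\log_2\eta_2$ is omitted from $N$.

**Theorem 3.3 (The whole trajectory).** *For $0\le t\le T$, let $\mathcal A_t$ be a learner of size at most $S$ that uses the first $t$ summaries. There is a network of width $W$ and polynomial depth, an initialization with moderate entries, and a step size $\eta\ge2^{-\mathrm{poly}(N)}$ such that for all admissible batches, all admissible $x$ and all $t\le T$,*
$$
\big|f(x;\theta_t)-\mathcal A_t(\mathcal S_0,\dots,\mathcal S_{t-1};c(x))\big|\le2^{-p}.
$$

In case (A) with $b=1$, we may take for $\mathcal A_t$ the finite-precision output in $[0,1]$ of any network after $t$ steps of any efficient optimizer. A network of width two, trained on the same examples, then makes the same predictions at every step, up to $2^{-p}$.

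**Corollary 3.4 (Universal consistency).** *Fix $d$ and a rational $\eta\in(0,1)$. For each $n$ there is a random initialization of a network of width $\max\{d,2\}$ and depth polynomial in $n$ such that the following holds. For every distribution on $[0,1]^d\times\{0,1\}$, the expected error of $\mathbf 1[f>1/2]$ after one pass of SGD over $n$ i.i.d. examples tends to the Bayes error.*

These widths cannot be reduced, whatever the depth and the training method.

**Proposition 3.5 (Lower bounds).**

1. *A classifier of width one has error at least $1/4$ on $x_1\oplus x_2$ under the uniform distribution on $\{0,1\}^d$, for $d\ge2$.*
2. *There is a distribution on $[0,1]^d\times\{0,1\}$ with Bayes error zero on which every classifier of width less than $\max\{d,2\}$ has error at least $4^{-d}$.*
3. *Let $d$ be even. Suppose that a network of width $W$ decides whether the two halves of $x\in\{0,1\}^d$ are equal, and that its first-layer weights lie in $2^{-k}\mathbb Z\cap[-2^k,2^k]$. Then $W(2k+\log_2(d+1))\ge d/2$.*

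## 4 Programming a network of width two

We say that a network has *margin* $\mu$ at an input if all its hidden pre-activations have absolute value at least $\mu$.

### 4.1 Scalar maps

**Lemma 4.1.** *Let $\psi:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with breakpoints $\tau_1<\dots<\tau_k$. Suppose that $H\ge1$ bounds $|\psi(0)|$, all $|\tau_j|$ and the absolute values of all slopes, and that $\tau_{j+1}-\tau_j\ge1/H$. Then $k+1$ layers of width two, followed by an affine map, compute $(u,v)\mapsto v+\psi(u)$ on $[-H,H]^2$. The parameters are bounded by a polynomial in $k$ and $H$. If $u$ is at distance at least $1/H$ from every breakpoint, the margin is at least $1/H$.*

*Proof.* Put $\tau_0=-H-1$. For $u\ge\tau_0$ we have $\psi(u)=\psi(\tau_0)+\sum_{j=0}^k\alpha_j\sigma(u-\tau_j)$ with $|\alpha_j|\le2H$. Let $H'=1+H+6(k+1)H^2$ and define
$$
\begin{aligned}
u_0&=\sigma(u-\tau_0), & v_0&=\sigma(v+H'),\\
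u_j&=\sigma(u_{j-1}-\tau_j+\tau_{j-1}), & v_j&=\sigma(v_{j-1}+\alpha_{j-1}u_{j-1}).
\end{aligned}
$$
By induction $u_j=\sigma(u-\tau_j)\le3H$, and the pre-activation of $v_j$ is at least $1$. Hence $v+\psi(u)=v_k+\alpha_ku_k+\psi(\tau_0)-H'$. The pre-activation of $u_j$ is either $u-\tau_j$ or $\tau_{j-1}-\tau_j$, which gives the margin. ∎

The final affine map can be absorbed into the next layer, so these blocks can be composed without increasing the width.

### 4.2 The forward pass

Split an interval of integers into at most four blocks of consecutive integers, and assign to each block an affine function with integer coefficients. Use each function up to distance $1/4$ from its block, interpolate linearly across the gaps, and extend the two outer pieces to infinity. We call the result an *elementary map*. It sends integers to integers and has at most six breakpoints, each at distance $1/4$ from $\mathbb Z$.

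A *chain* is a composition of polynomially many elementary maps with moderate coefficients and block endpoints. On a moderate range of inputs, all its intermediate values are moderate. By Lemma 4.1, a chain is computed on such a range by a network of width two, polynomial depth and moderate parameters. At integer inputs the margin is at least $2^{-\mathrm{poly}(N)}$.

**Lemma 4.2.** *Let $\Phi:\{0,\dots,2^n-1\}\to\{0,\dots,2^{n'}-1\}$ be computed in binary by a circuit of polynomial size. There is a chain, and a polynomially bounded integer $R\ge0$, such that at every $z$ in the domain the chain has value $\Phi(z)$ and derivative $2^R$.*

*Proof.* Identify a string of $m$ bits with the integer it represents, most significant bit first. We use two operations.

- *Move the first bit to the end.* This is $z\mapsto2z$ for $z<2^{m-1}$ and $z\mapsto2z-2^m+1$ otherwise. Both slopes equal $2$.
- *Replace the first $k\le2$ bits by a string of fixed length that depends on them.* If these bits represent $\alpha$ and their replacement represents $\alpha'$, this is $z\mapsto z+(\alpha'-\alpha)2^{m-k}$. There are at most four blocks, and all slopes equal $1$.

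The second operation can swap the first two bits, duplicate or delete the first bit, or replace the first two bits by their NAND. Rotations and swaps produce any adjacent transposition in $m+1$ operations, and hence any permutation of the positions in $O(m^3)$ operations.

We may assume that the circuit consists of NAND gates. Evaluate them in order, each time copying the two arguments to the front. Finally, arrange the output bits and delete the rest. The sequence of operations and the lengths of the strings do not depend on $z$. The derivative is therefore $2^R$, where $R$ is the number of rotations. ∎

### 4.3 The backward pass

We now make the derivative depend on the input. Changing a slope also rescales the number being carried, so the circuit has to compensate in advance.

**Proposition 4.3.** *Let $m_{k,0},m_{k,1}\ge2$ be moderate integers for $k\in[K]$, where $K$ is polynomial. Suppose that a circuit of polynomial size maps each $z\in\{0,\dots,2^n-1\}$ to an integer $F(z)\in[0,2^{n'})$ and bits $e_1(z),\dots,e_K(z)$. There is a function $\varphi$, equal to a chain divided by a moderate positive integer, such that for every such $z$*
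$$
\varphi(z)=F(z),\qquad \varphi'(z)=\gamma\prod_{k=1}^Km_{k,e_k(z)} .
$$
*Here $\gamma>0$ does not depend on $z$, and $\gamma$ and $1/\gamma$ are moderate.*

*Proof.* Let $\Omega_k=\prod_{j\le k}m_{j,0}m_{j,1}$, with $\Omega_0=1$, and let $B=2^{n'}\Omega_K$. Given $z$, define
$$
z_K=\Omega_KF(z),\qquad z_{k-1}=\frac{z_k}{m_{k,e_k(z)}}+e_k(z)B\quad(k=K,\dots,1).
$$
By downward induction, $z_k$ is an integer multiple of $\Omega_k$ in $[0,2B)$. Also $z_k/m_{k,e_k(z)}<B$, so $z_{k-1}\ge B$ exactly when $e_k(z)=1$.

Let $\chi_k$ be the elementary map given by $u\mapsto m_{k,0}u$ on the integers of $[0,B)$ and by $u\mapsto m_{k,1}(u-B)$ on those of $[B,2B)$. Then
$$
\chi_k(z_{k-1})=z_k,\qquad\chi_k'(z_{k-1})=m_{k,e_k(z)} .
$$
The map $z\mapsto z_0$ has a circuit of polynomial size. Apply Lemma 4.2 to it, follow the resulting chain by $\chi_1,\dots,\chi_K$, and divide by $\Omega_K$. The claim holds with $\gamma=2^R/\Omega_K$. ∎

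### 4.4 Computing the code

**Lemma 4.4.** *A network of width $W$, with at least one and at most polynomially many hidden layers and with moderate parameters, computes $c(x)$ with margin at least $2^{-\mathrm{poly}(N)}$ at every admissible $x$.*

*Proof.* In case (A), $c$ is affine and at least $1$, so the single neuron $\sigma(c(x))$ suffices.

In case (B), let $\psi$ agree with $\lfloor\cdot\rfloor$ on $[0,(J+1)^2]$, except that it interpolates linearly within distance $2^{-p-1}$ of each integer. It has $O(J^2)$ breakpoints. If $d=1$, apply Lemma 4.1 to $\psi$.

If $d\ge2$, carry each $x_j'$ with $j\ge3$ in its own neuron as $\sigma(x_j'+1)$. On the other two neurons, apply Lemma 4.1 to compute
$$
u=x_1'+(J+1)\psi(x_2').
$$
This number has the same fractional part as $x_1'$. A second application therefore gives $\psi(u)=\lfloor x_1'\rfloor+(J+1)\lfloor x_2'\rfloor$. For $j=3,\dots,d$, one more application adds $(J+1)^{j-1}\psi(x_j')$ to the running sum. At most $d$ neurons are used in any layer, and every argument of $\psi$ is at distance at least $2^{-p-1}$ from its breakpoints. ∎

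## 5 The reference model

We first describe a sequence of numbers determined by the data, and then a network that can read it. In Section 6 we show that gradient descent follows this sequence.

### 5.1 Two scalar recursions

Let $q$ be the least prime larger than $\max\{2,b\}$ that does not divide $\eta_2(\eta_2-\eta_1)$. It is polynomially bounded. Let $\bar y_t$ be the mean label of batch $t$, and define
$$
\beta_0=\frac1q,\quad\beta_{t+1}=\beta_t+\eta(\bar y_t-\beta_t),\qquad P_0=1,\quad P_{t+1}=P_t\,(1+\beta_{t+1}-\beta_t). \tag{5.1}
$$
Put $D=2^pqb\,\eta_2^T$ and $M=D^T$. Both are moderate.

**Lemma 5.1.** *For $t\le T$ we have $\beta_t\in[0,1]$ and $1/M\le P_t<3$. If $k$ is an integer with $0<|k|\le b$, then $k\beta_t\notin2^{-p}\mathbb Z$. For $t<T$, the numbers*
$$
\rho_{t,i}=MP_t\,(y_{t,i}-\beta_t)
$$
*are integers of absolute value at most $3M$.*

*Proof.* We have
$$
\beta_t=\frac{(1-\eta)^t}q+\sum_{j<t}\eta(1-\eta)^{t-1-j}\bar y_j .
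$$
This is a convex combination of numbers in $[0,1]$, and it lies in $D^{-1}\mathbb Z$. The reduced denominator of the first term is divisible by $q$, and those of the other terms are not. Hence $q$ divides the reduced denominator of $k\beta_t$ when $0<|k|\le b$. Since $q$ is odd, $k\beta_t\notin2^{-p}\mathbb Z$.

Next, $|\beta_{t+1}-\beta_t|\le\eta<1$, so $P_t$ is a positive element of $D^{-t}\mathbb Z$. This gives $P_t\ge1/M$, and it shows that $\rho_{t,i}$ is an integer for $t<T$. Finally, $1+u\le e^u$ gives $P_t\le e^{\beta_t-\beta_0}<3$. ∎

### 5.2 Recording a batch in one integer

Set
$$
U=8bMC^{2b},\qquad K=\lceil\log_2(2U^{2b})\rceil,\qquad E=2^{K(K+1)/2},\qquad V=16bME .
$$
Then $K$ is polynomial and $U,E,V$ are moderate.

**Lemma 5.2.** *There are bits $e_1(c),\dots,e_K(c)$, computable in polynomial time from $c\in[C]$, such that the integers*
$$
g(c)=\prod_{k=1}^K\big(2^k+e_k(c)\big)
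$$
*have the following property. Let $c_1,\dots,c_b\in[C]$, let $\rho_1,\dots,\rho_b$ be integers with $|\rho_i|\le3M$, and put $\Delta=\sum_i\rho_ig(c_i)$. Then $|\Delta|<V/2$. Moreover, the support and the values of the function*
$$
\mu(c)=\sum_{i:\,c_i=c}\rho_i
$$
*can be computed from $\Delta$ in polynomial time.*

*Proof.* Let $G(c)=\sum_{j=0}^{2b-1}(c/U)^j\in[1,2)$. We approximate $G(c)$ by the classical greedy product expansion (see [14]). Start with $r_0=G(c)$. If $r_{k-1}\ge1+2^{-k}$, set $e_k=1$ and $r_k=r_{k-1}/(1+2^{-k})$. Otherwise set $e_k=0$ and $r_k=r_{k-1}$. Since $1+2^{1-k}<(1+2^{-k})^2$, induction gives $1\le r_k<1+2^{-k}$. As $g(c)/E=G(c)/r_K$, we obtain
$$
0\le G(c)-g(c)/E\le2^{1-K}.
$$
In particular $g(c)<2E$, so $|\Delta|\le6bME<V/2$.

Let $\Pi_j=\sum_c\mu(c)c^j$. Then
$$
\Big|\frac{U^{2b-1}\Delta}E-\sum_{j=0}^{2b-1}\Pi_jU^{2b-1-j}\Big|\le3bM\,2^{1-K}U^{2b-1}<\frac12 .
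$$
Rounding therefore recovers the integer $\sum_j\Pi_jU^{2b-1-j}$. Since $|\Pi_j|<U/2$, its balanced base-$U$ digits are $\Pi_0,\dots,\Pi_{2b-1}$.

It remains to recover $\mu$ from these power sums. This is Prony's method, as used in [3]. Let $k\le b$ be the size of the support of $\mu$. The matrix $(\Pi_{i+j})_{0\le i,j<b}$ equals $Z^\top\mathrm{diag}(\mu)Z$, where $Z$ is the $k\times b$ Vandermonde matrix of the support. It thus has rank $k$, and its leading $k\times k$ block is invertible. If $k>0$, the monic polynomial $X^k+\sum_{i<k}\alpha_iX^i$ that vanishes on the support is the unique solution of
$$
\sum_{i<k}\alpha_i\Pi_{i+j}=-\Pi_{k+j},\qquad0\le j<k .
$$
Its roots are distinct integers in $[C]$ and can be found by bisection with Sturm sequences. A Vandermonde system then gives the values of $\mu$. Each step takes polynomial time in exact arithmetic. ∎

Define
$$
\Delta_t=\sum_{i=1}^b\rho_{t,i}\,g(c(x_{t,i})),\qquad w_0=\frac V2\sum_{j<T}V^j,\qquad w_{t+1}=w_t+V^t\Delta_t . \tag{5.2}
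$$

**Lemma 5.3.** *For $t\le T$, $w_t$ is an integer in $[0,V^T)$. From $w_t$ one can compute $t$, the summaries $\mathcal S_0,\dots,\mathcal S_{t-1}$, and $\beta_t$ and $P_t$, all in polynomial time.*

*Proof.* The base-$V$ digits of $w_t$ are $V/2+\Delta_j$ for $j<t$ and $V/2$ for $t\le j<T$. For batch $j$, the function in Lemma 5.2 is
$$
\mu(c)=MP_j\,(Y_c-k_c\beta_j).
$$
By Lemma 5.1 it is nonzero at every code that occurs in the batch. Since $\Delta_j$ determines $\mu$, and the value $0$ corresponds to $\mu\equiv0$, we have $\Delta_j\ne0$. So $t$ is the number of digits different from $V/2$.

Suppose that $\beta_j$ and $P_j$ are known. Lemma 5.2 gives the codes in batch $j$ and the numbers $Y_c-k_c\beta_j$. By Lemma 5.1, $k_c$ is the only $k\in[b]$ for which $(Y_c-k_c\beta_j)+k\beta_j$ lies in $2^{-p}\mathbb Z$. This determines $\mathcal S_j$, and then (5.1) gives $\beta_{j+1}$ and $P_{j+1}$. ∎

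### 5.3 The network

Consider the following computation on an integer $z=V^Tc+w_t$ with $c\in[C]$. It recovers $c$ and applies Lemma 5.3. If $t<T$, it sets $F(z)=0$. If $t=T$, it computes $\hat y=\mathcal A(\mathcal S_0,\dots,\mathcal S_{T-1};c)$ and sets
$$
u^*=\frac{\beta_T+4M-\hat y}{4-P_T},\qquad F(z)=\big\lceil2^{p+3}(u^*+1)\big\rceil . \tag{5.3}
$$
Since $\beta_T+P_TM\ge1\ge\hat y$ and $P_T<3$, we have $M\le u^*\le4M+1$. The computation also outputs the $K$ bits $e_k(c)$, followed by $T$ bits of which exactly the first $t$ equal one. It has a circuit of polynomial size. The outputs on integers not of the stated form are irrelevant.

Apply Proposition 4.3 with the slope pairs $(2^k,2^k+1)$ for the first $K$ bits and $(2,2V)$ for the last $T$ bits. After absorbing $2^T$ into $\gamma$, we obtain $\varphi$ with
$$
\varphi(z)=F(z),\qquad\varphi'(z)=\gamma\,V^tg(c)\qquad\text{at }z=V^Tc+w_t . \tag{5.4}
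$$

The network consists of the following parts, in order.

1. The layers of Lemma 4.4, which compute $c(x)$.
2. The *memory layer*, whose only non-idle neuron is $z=\sigma(V^Tc(x)+w)$. We identify $w$ with its bias, up to a fixed additive constant.
3. The layers that compute $u=2^{-p-3}\varphi(z)-1$.
4. Layer $L-1$, with neurons $h=\sigma(u+2)$ and $a=\sigma(u)$.
5. Layer $L$ and the output, which depend on a number $s\in[0,1]$:
$$
f_s(x;\xi)=\beta+\omega\,\sigma\big(s^6\nu+s^8\lambda h+\lambda'a\big)+\omega'\,\sigma(a-M). \tag{5.5}
$$

Here $\xi$ is the vector of all parameters of the fully connected network. It includes the weights and biases that are displayed as constants or omitted because they are zero. The number $s$ is not a parameter.

Define $\tilde\xi_t$ by the values above together with
$$
\lambda=\frac{2^{p+3}bM}{\eta\gamma},\qquad\lambda'=1,\qquad\omega'=-4,\qquad(w,\beta,\omega,\nu)=(w_t,\beta_t,P_t,P_t). \tag{5.6}
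$$
All entries of $\tilde\xi_t$ are moderate, and $\tilde\xi_0$ does not depend on the data. Neither the depth nor $\tilde\xi_t$ depends on $s$.

**Lemma 5.4.** *Let $x$ be admissible. At $\tilde\xi_t$ with $t<T$, layers $1,\dots,L-1$ have margin at least $2^{-\mathrm{poly}(N)}$, and*
$$
h=1,\qquad a=0,\qquad\frac{\partial h}{\partial w}=2^{-p-3}\gamma V^tg(c(x)).
$$
*At time $T$ we have $|f_0(x;\tilde\xi_T)-\mathcal A(\mathcal S_0,\dots,\mathcal S_{T-1};c(x))|\le2^{-p-1}$.*

*Proof.* The memory neuron has a positive integer pre-activation. The margins in parts 1 and 3 then follow from Section 4. For $t<T$ we have $u=-1$, so layer $L-1$ has margin $1$, and (5.4) gives the derivative.

At time $T$ we have $M\le u^*\le u\le u^*+2^{-p-3}$, so $f_0=\beta_T+P_Tu-4(u-M)$. By (5.3), this affine function of $u$ equals $\hat y$ at $u^*$. Its slope has absolute value at most $4$. ∎

## 6 The gradient descent path

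### 6.1 The initialization

For $s>0$ we realize $f_s(\cdot;\xi)$ as an ordinary network, with parameters $\theta_j=s^{\ell_j}\xi_j$. The exponents $\ell_j$ are as follows.

| Parameters | Exponent |
|---|---|
| biases of the memory layer | $4$ |
| all other biases of layers $1,\dots,L-1$ | $2$ |
| weights into layer $1$ and into the memory layer | $2$ |
| weights out of the memory layer | $-2$ |
| all other weights of layers $1,\dots,L-1$ | $0$ |
| $\nu,\ \lambda,\ \omega$ | $3$ |
| $\lambda'$ | $-5$ |
| all other weights into layer $L$ | $-2$ |
| all remaining parameters of layer $L$ and the output | $0$ |

By positive homogeneity of $\sigma$, the outputs of the memory layer are multiplied by $s^4$, and those of the other layers up to $L-1$ by $s^2$. The first neuron of layer $L$ therefore contributes
$$
s^3\omega\,\sigma\big(s^3\nu+s^5\lambda h+s^{-3}\lambda'a\big)=\omega\,\sigma\big(s^6\nu+s^8\lambda h+\lambda'a\big)
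$$
to the output. The other contributions are unchanged. Hence $f(x;\theta)=f_s(x;\xi)$ for all $x$ and $\xi$.

In the coordinates $\xi$, the update (2.1) reads
$$
\xi_j^+=\xi_j+\eta\,s^{-2\ell_j}\Big\langle r_i\,\frac{\partial f_s(x_{t,i};\xi)}{\partial\xi_j}\Big\rangle,\qquad r_i=y_{t,i}-f_s(x_{t,i};\xi), \tag{6.1}
$$
where $\langle\cdot\rangle$ denotes the average over $i\in[b]$. The initialization $\theta_0$ is the image of $\tilde\xi_0$, for a value of $s$ chosen below.

### 6.2 Comparing the two paths

**Lemma 6.1.** *There is a moderate $\Lambda\ge1$, independent of $s$ and of the data, with the following property. Let $t\le T$, $0<s\le1/\Lambda$ and $\|\xi-\tilde\xi_t\|\le1/\Lambda$. Then for every admissible $x$,*
$$
|f_s(x;\xi)-f_0(x;\tilde\xi_t)|\le\Lambda\big(\|\xi-\tilde\xi_t\|+s\big). \tag{6.2}
$$
*If $t<T$, then the batch risk is differentiable at $\xi$, and*
$$
\|\xi^+-\tilde\xi_{t+1}\|\le\Lambda\big(\|\xi-\tilde\xi_t\|+s\big). \tag{6.3}
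$$

*Proof.* The network has polynomial size and moderate parameters. By induction over the layers, on the set $\{\|\xi-\tilde\xi_t\|\le1,\ 0\le s\le1\}$ every pre-activation and the output are moderate, and have moderate Lipschitz constants in $(\xi,s)$. This proves (6.2).

Let $t<T$. By Lemma 5.4, for a suitable moderate $\Lambda$ the pre-activations in layers $1,\dots,L-1$ are nonzero and have the same signs as at $\tilde\xi_t$. In particular $a=0$. All neurons of layer $L$ except the first have pre-activation at most $-1$ at $\tilde\xi_t$, so they remain strictly inactive. Since $P_t\ge1/M$, we can also ensure that $\nu+s^2\lambda h>0$. Consequently, near $\xi$,
$$
f_s(x;\xi)=\beta+s^6\omega\big(\nu+s^2\lambda h(x;\xi)\big). \tag{6.4}
$$
With the signs fixed, $h(x;\xi)$ is a sum over paths through active neurons. It is thus a polynomial in $\xi$ of degree at most $L$, with a moderate number of monomials and moderate coefficients.

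Write $h_i=h(x_{t,i};\xi)$. Substituting (6.4) into (6.1) gives
$$
\begin{aligned}
\beta^+&=\beta+\eta\langle r_i\rangle, &\qquad \omega^+&=\omega+\eta\big\langle r_i(\nu+s^2\lambda h_i)\big\rangle,\\
\nu^+&=\nu+\eta\,\omega\langle r_i\rangle, & \lambda^+&=\lambda+\eta\,s^2\omega\langle r_ih_i\rangle .
\end{aligned} \tag{6.5}
$$
For a parameter of layers $1,\dots,L-1$ it gives
$$
\xi_j^+=\xi_j+\eta\,s^{8-2\ell_j}\,\omega\lambda\,\Big\langle r_i\frac{\partial h_i}{\partial\xi_j}\Big\rangle . \tag{6.6}
$$
The remaining parameters do not occur in (6.4) and do not move.

Since $\ell_j\le4$, these formulas define a polynomial map $\Psi(\xi,s)$, which makes sense at $s=0$ as well. Its degree is polynomial and the sum of the absolute values of its coefficients is moderate. It therefore has a moderate Lipschitz constant on the set above. After enlarging $\Lambda$, it remains to check that $\Psi(\tilde\xi_t,0)=\tilde\xi_{t+1}$.

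At $(\tilde\xi_t,0)$ we have $r_i=y_{t,i}-\beta_t$ and $\omega=\nu=P_t$. So (6.5) reduces to (5.1) and leaves $\lambda$ fixed. In (6.6), the factor $s^{8-2\ell_j}$ vanishes except for the biases of the memory layer. The idle neurons of that layer have zero gradient. For $w$, Lemma 5.4 and (5.6) give
$$
w^+=w_t+\eta P_t\cdot\frac{2^{p+3}bM}{\eta\gamma}\cdot\frac1b\sum_{i=1}^b(y_{t,i}-\beta_t)\,2^{-p-3}\gamma V^tg(c(x_{t,i}))=w_t+V^t\Delta_t .
$$
This equals $w_{t+1}$ by (5.2). ∎

**Proof of Theorem 3.1.** Choose
$$
s=2^{-p-1}(3\Lambda)^{-T-1},\qquad\varrho=s^5 .
$$
Since every $\ell_j\le4$, a perturbation of size $\varrho$ in $\theta$ has size at most $s$ in $\xi$. Let $\xi_t$ be the perturbed path and put $\delta_t=\|\xi_t-\tilde\xi_t\|$. Then $\delta_0\le s$. As long as $\delta_t\le1/\Lambda$, (6.3) gives
$$
\delta_{t+1}\le\Lambda(\delta_t+s)+s .
$$
By induction, $\delta_t\le(3\Lambda)^ts\le1/\Lambda$ for all $t\le T$. Then (6.2) yields
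$$
|f(x;\theta_T)-f_0(x;\tilde\xi_T)|\le2\Lambda(3\Lambda)^Ts\le2^{-p-1}.
$$
Together with Lemma 5.4, this proves the error bound. Since $1/s$ is moderate, so are $1/\varrho$ and all entries of all iterates. ∎

### 6.3 Predicting at every step

**Proof of Theorem 3.3.** We modify the construction so that only $w$ moves in the limit. Let $q$ be the least prime larger than $\max\{2,b\}$, and now put $M=2^{p+1}q$. Define
$$
\pi_t(c)=\mathcal A_t(\mathcal S_0,\dots,\mathcal S_{t-1};c)+\frac1M,\qquad\rho_{t,i}=M\big(y_{t,i}-\pi_t(c(x_{t,i}))\big).
$$
The $\rho_{t,i}$ are integers of absolute value at most $2M$. Also $k\pi_t(c)\notin2^{-p}\mathbb Z$ for $0<|k|\le b$.

Define $g$, $V$ and $w_t$ as in Section 5.2, with this $M$ and these $\rho_{t,i}$. For batch $j$, the function in Lemma 5.2 is $\mu(c)=M(Y_c-k_c\pi_j(c))$, and $\pi_j(c)$ can be computed from the earlier summaries. The proof of Lemma 5.3 therefore applies with $\pi_j(c)$ in place of $\beta_j$ and $1$ in place of $P_j$. It shows that $w_t$ determines $t$ and $\mathcal S_0,\dots,\mathcal S_{t-1}$ in polynomial time.

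Proposition 4.3 now gives $\varphi$ satisfying (5.4) with $F(V^Tc+w_t)=M\pi_t(c)$ for all $t\le T$. Use the network made of parts 1 and 2 of Section 5.3 followed by the layers for $\varphi$, with output $\varphi(z)/M$. Let $\tilde\xi_t$ be its parameter vector when $w=w_t$. At $\tilde\xi_t$ and every admissible $x$, the margin is at least $2^{-\mathrm{poly}(N)}$ and the output is $\pi_t(c(x))$.

Scale the hidden layers as in the first five rows of the table. Give the output weights exponent $-2$ and the output bias exponent $0$. This leaves the network function unchanged. With $\kappa=bM^2/\gamma$ and $\eta=\kappa s^8$, the update is
$$
\xi_j^+=\xi_j+\kappa\,s^{8-2\ell_j}\Big\langle r_i\frac{\partial f(x_{t,i})}{\partial\xi_j}\Big\rangle .
$$
Near $\tilde\xi_t$ this is again a polynomial in $(\xi,s)$ with a moderate Lipschitz constant. At $(\tilde\xi_t,0)$ only $w$ moves, and its increment is
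$$
\frac\kappa b\sum_{i=1}^b\frac{\rho_{t,i}}M\cdot\frac{\gamma V^tg(c(x_{t,i}))}M=V^t\Delta_t .
$$
Hence (6.2) and (6.3) hold. The same choice of $s$ and the same induction give $|f(x;\theta_t)-\pi_t(c(x))|\le2^{-p-1}$ for every $t\le T$. Since $1/M\le2^{-p-1}$, the theorem follows. ∎

## 7 The minimum width

**Proof of Corollary 3.2.** Take $p=2$ and $T=n/b$. At initialization, draw the random bits of the algorithm and $T$ independent uniform permutations of $[b]$.

Since the labels are binary, each summary determines its batch as a multiset. Let $\mathcal A$ sort each batch, reorder it by the corresponding permutation, and run the algorithm on the resulting sequence. This sequence has the law of an i.i.d. sample, and $\mathcal A$ has a circuit of polynomial size. By Theorem 3.1, $f(x;\theta_T)$ is within $1/4$ of the output of $\mathcal A$ for every $x\in\{0,1\}^d$. Thresholding at $1/2$ recovers that output. ∎

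**Proof of Corollary 3.4.** Use case (B) with $b=1$, $T=p=n$, $J=\lceil n^{1/(d+2)}\rceil$ and a uniform shift $\zeta$. Let $m(x)=\mathbb E[y\mid x]$. Let $m_n(x)$ be the mean label of the examples in the cube containing $x$, or $0$ if there are none.

We use the universal consistency of partitioning estimates [7, Theorem 4.2]. For cubes of side $1/J$ with $J\to\infty$ and $J^d/n\to0$, it states that $\mathbb E(m_n(x)-m(x))^2\to0$ for every distribution with $\mathbb Ey^2<\infty$, where $x$ is an independent test point. This holds for each $\zeta$, and by dominated convergence it holds on average over $\zeta$.

Let $\mathcal A$ compute $m_n$ rounded to $\mathbb G_p$. It only has to compare $n+1$ codes and take an average, so it has polynomial size. The training inputs and the test point are all admissible except with probability $2d(n+1)2^{-n}$. When they are, Theorem 3.1 gives $|f(x;\theta_n)-m_n(x)|\le2^{1-n}$.

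Let $\bar f$ be $f(\cdot;\theta_n)$ clipped to $[0,1]$. It follows that $\mathbb E|\bar f(x)-m(x)|\to0$. The expected excess error of $\mathbf 1[f>1/2]=\mathbf 1[\bar f>1/2]$ is at most $2\,\mathbb E|\bar f(x)-m(x)|$. ∎

**Proof of Proposition 3.5.** The first two parts are standard arguments from approximation theory.

1. A network of width one is a monotone function of a single affine form. Both classes of its classifier are therefore convex. For each fixed $(x_3,\dots,x_d)$, the two diagonals of the square in $(x_1,x_2)$ intersect and carry different labels. So one of the four corners is misclassified.

2. Let $x$ be uniform on the ball of radius $1/2$ inscribed in $[0,1]^d$. Let $y=1$ exactly on the concentric open ball of radius $1/8$, which has probability $4^{-d}$. If the width is less than $d$, the first layer annihilates some unit vector $v$. For each $x$ in the small ball, $x+v/4$ lies in the large ball, has label $0$, and receives the same prediction as $x$. The error is thus at least $4^{-d}$. The remaining case is $d=1$ with width one. There the classifier is monotone, so it errs on one of $x-1/4$, $x$ and $x+1/4$, and the same bound follows.

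3. Write $x=(u,v)$ with $u,v\in\{0,1\}^{d/2}$. The contribution of $u$ to the first-layer pre-activations takes at most $(d\,4^k+1)^W$ values. If $u\ne u'$ gave the same contribution, the network would not distinguish $(u,u)$ from $(u',u)$. Hence $(d\,4^k+1)^W\ge2^{d/2}$. ∎

## 8 Conclusion

When the initialization may be designed, width places no restriction on learning by SGD beyond those it places on representation. Two neurons per layer suffice for every efficient learner on inputs of finite precision, and $\max\{d,2\}$ suffice for universal consistency on real inputs. Neither number can be lowered.

The construction uses parameters of very different magnitudes and tolerates only exponentially small errors in the updates. It remains open whether width two is still sufficient when the updates are subject to inverse-polynomial noise, and what the minimum width is for initializations with i.i.d. entries.

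## References

[1] E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

[2] E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

[3] M. Ben-Or and P. Tiwari. A deterministic algorithm for sparse multivariate polynomial interpolation. *STOC*, 1988.

[4] O. Bournez, J. Cohen and A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.

[5] W. E, C. Ma, Q. Wang and L. Wu. Analysis of the gradient descent algorithm for a deep neural network model with skip-connections. arXiv:1904.05263, 2019.

[6] D. Eppstein. The complexity of iterated reversible computation. *TheoretiCS*, 2, 2023.

[7] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

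[8] B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. *Mathematics*, 7(10):992, 2019.

[9] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

[10] M. Hernandez and E. Zuazua. Quantitative universal approximation and statistical estimation with narrow ReLU networks. arXiv:2612.08525, 2026.

[11] N. Kim, C. Min and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. *ICLR*, 2024.

[12] J. Lee, J. Y. Choi, E. K. Ryu and A. No. Neural tangent kernel analysis of deep narrow neural networks. *ICML*, 2022.

[13] Z. Lu, H. Pu, F. Wang, Z. Hu and L. Wang. The expressive power of neural networks: a view from the width. *NeurIPS*, 2017.

[14] J.-M. Muller. *Elementary Functions: Algorithms and Implementation*. Birkhäuser, 3rd edition, 2016.

[15] B. Neyshabur, R. Salakhutdinov and N. Srebro. Path-SGD: path-normalized optimization in deep neural networks. *NeurIPS*, 2015.

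[16] S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. *ICLR*, 2021.

[17] G. Vardi, G. Yehudai and O. Shamir. Width is less important than depth in ReLU neural networks. *COLT*, 2022.
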